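# A Sharp Convergence Criterion for the Spectral Three-Term Conjugate Gradient Method with Random Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral three-term conjugate gradient method of Zhou, Yang and Cao uses a random parameter $m_k$ and one of two spectral parameters. For the first spectral parameter and a prescribed sequence $m_k\in[0,1/2)$, we give a necessary and sufficient condition for $\liminf\|g_k\|=0$ to hold under all Wolfe steps, on all functions that are bounded below and have a Lipschitz gradient. The condition is that the geometric means of $1-2m_k$ have lower limit zero. For independent, identically distributed parameters it becomes $\mathbb E\log(1-2m_0)=-\infty$, and a uniformly continuous gradient then suffices. The range originally proposed for $m_k$ violates the condition, and we show that the published convergence theorem for general functions is false for both spectral parameters. For the first spectral parameter and a Lipschitz gradient, a rescaling of $m_k$ gives $\sum\|g_k\|^2<\infty$ and an $O(\varepsilon^{-2})$ iteration bound, without truncation, restarts or a bounded level set.

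## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable and has a finite infimum. Write $g=\nabla f$ and $g_k=g(x_k)$. Conjugate gradient (CG) methods for (1) start from $d_0=-g_0$ and iterate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.\tag{2}$$

Dai and Liao [1] introduced the direction

$$d_{k+1}=-\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}+t_k\frac{s_ks_k^T}{s_k^Ty_k}\Big)g_{k+1},\tag{3}$$

and Babaie-Kafaki and Ghanbari [2] selected $t_k$ from the symmetric part of this matrix. Because of Powell's counterexample [3], the nonconvex theory of such directions usually follows Gilbert and Nocedal [4] and truncates the coefficient of $d_k$; see [1, 5–7]. For a bounded level set and a Lipschitz gradient, this yields

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{4}$$

Other authors control the direction by restarts or by enlarged denominators. Chan–Renous-Legoubin and Royer [8] and Mohammad et al. [9] obtained $O(\varepsilon^{-2})$ iteration bounds with restarts. Babaie-Kafaki et al. [10] proved (4) for a spectral three-term method with an enlarged denominator and a clipped spectral parameter.

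Zhou, Yang and Cao [11] used none of these devices. Their STCG method takes

$$d_{k+1}=-\Big(\theta_{k+1}I-\frac{s_ky_k^T+y_ks_k^T}{2s_k^Ty_k}+t_k\frac{s_ks_k^T}{s_k^Ty_k}\Big)g_{k+1},\tag{5}$$

$$t_k=\frac1{\rho_k}+\big(\theta_{k+1}-(2\theta_{k+1}-1)m_k\big)\frac{\|y_k\|^2}{s_k^Ty_k}.\tag{6}$$

Here $\rho_k\ge1$ comes from a modified secant equation. The number $m_k$ is drawn from $[\underline c,\bar c]\subset(0,1/2)$, in place of the mean value $1/2$ of Stoer and Yuan [12]. The spectral parameter is

$$\theta_{k+1}=\max\Big\{1,\frac{\|s_k\|^2}{s_k^Ty_k}\Big\}\tag{7}$$

or

$$\theta_{k+1}=\max\Big\{1,\frac{s_k^Ty_k}{\|y_k\|^2}\Big\}.\tag{8}$$

Their main result [11, Theorem 11] asserts (4) under strong Wolfe steps, a bounded level set and a Lipschitz gradient. Its proof, however, truncates a coefficient that the algorithm leaves untouched. It also uses a bound on $\theta_{k+1}$ derived only for uniformly convex functions.

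Counterexamples for the BFGS method and related methods were given by Dai [13], Mascarenhas [14] and Diao [15]. The last covers all Wolfe constants, with unbounded level sets. They concern methods for which an exact step gives $d_{k+1}^Ty_k=0$. The direction (5) does not have this property.

We replace the theorem of [11] by an exact criterion. To our knowledge, no necessary and sufficient condition was previously known for this method. With the spectral parameter (7) in items (i)–(iii), the contributions are as follows.

(i) A prescribed sequence $m_k\in[0,1/2)$ guarantees (4), for all Lipschitz gradients and all Wolfe steps, exactly when the geometric means of $1-2m_k$ have lower limit zero. For independent, identically distributed (i.i.d.) parameters, $\mathbb E\log(1-2m_0)=-\infty$ gives (4) almost surely under either one of the two assumptions of [11] (Theorem 9).

(ii) For a Lipschitz gradient, a rescaled random parameter gives $\sum\|g_k\|^2<\infty$ and $O(\varepsilon^{-2})$ iterations. So does, in expectation, an i.i.d. parameter with an atom at $1/2$ when the line search does not anticipate it (Theorem 6). This order is that of the restarted methods [8, 9], but here no restart, truncation or change of denominator is used.

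(iii) For a uniformly continuous gradient and the original range of $m_k$, we prove $\liminf\|g_k\|\le8(1-\sigma)^{-3}(1-2\underline c)^{3/2}\limsup\|g_k\|$, where $\sigma$ is the Wolfe curvature constant. The exponent $3/2$ is sharp (Theorems 8 and 12).

(iv) Theorem 11 of [11] is false for all Wolfe constants. With (7), one smooth function and one strong Wolfe step rule defeat every realization of the parameters in $[\underline c,\bar c]$. With (8), no choice of $t_k$ guarantees (4) (Theorems 13 and 14).

Section 2 states the algorithm and its descent property. Section 3 contains the convergence results, Section 4 the counterexamples, and Section 5 the conclusions.

## 2. The Spectral Three-Term Method and the Choice of Its Random Parameter

We allow $m_k\in[0,1/2]$ and put

$$\delta_k=1-2m_k\in[0,1],\qquad r_k=\frac{g_{k+1}^Ts_k}{s_k^Ty_k}.$$

The number $\rho_k\ge1$ may be computed by any fixed rule from the points, function values and gradients found so far. Within one iteration we drop the index $k$ and write $\theta=\theta_{k+1}$, $g_+=g_{k+1}$ and $S=s_k^Ty_k$. Since $\theta-(2\theta-1)m=\frac12+(\theta-\frac12)\delta$, formulas (5) and (6) give

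$$d_{k+1}=-\theta g_++\frac r2y+\Big(\frac{y^Tg_+-r\|y\|^2}{2S}-\frac r\rho\Big)s-\Big(\theta-\frac12\Big)\delta r\frac{\|y\|^2}{S}s.\tag{9}$$

**Algorithm 1** (STCG with weak Wolfe steps).

*Step 0.* Fix $x_0$ and $0<\omega<\sigma<1$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Find $\alpha_k>0$ such that the point $x_{k+1}$ of (2) satisfies

$$f(x_{k+1})\le f(x_k)+\omega g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{10}$$

*Step 3.* Compute $\rho_k$, compute $\theta_{k+1}$ from (7), and choose $m_k\in[0,1/2]$.

*Step 4.* Form $d_{k+1}$ from (9), increase $k$ by one and return to Step 1.

A step is *strong Wolfe* if also $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$. A *run* is any sequence that the algorithm can generate. If a run stops, we take all later gradients to be zero.

One choice in Step 3 deserves mention. Draw $\tilde m_k\in[\underline c,\bar c]$ as in [11], and rescale it by

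$$1-2m_k=\frac{1-2\tilde m_k}{2\theta_{k+1}-1},\qquad\text{that is,}\qquad t_k=\frac1{\rho_k}+(1-\tilde m_k)\frac{\|y_k\|^2}{s_k^Ty_k}.\tag{11}$$

This reproduces the direction of [11] whenever $\theta_{k+1}=1$.

The next lemma sharpens the descent estimate of [11], which is modelled on that of [5].

**Lemma 1.** *If $S>0$, then*

$$-g_+^Td_{k+1}\ge\Big(\theta-\frac12\Big)\big(\|g_+\|^2+\delta r^2\|y\|^2\big)\ge\frac\theta2\|g_+\|^2.\tag{12}$$

*Proof.* Multiply (9) by $-g_+$ and use $g_+^Ts=rS$. The result is

$$\Big(\theta-\frac12\Big)\big(\|g_+\|^2+\delta r^2\|y\|^2\big)+\frac12\|g_+-ry\|^2+\frac{r^2S}{\rho}.$$

The last two terms are nonnegative, and $\theta\ge1$. □

Wolfe steps exist along every descent direction, and they give $S>0$. Hence the algorithm is well defined.

## 3. Convergence Analysis

Let $\Omega=\{x:f(x)\le f(x_0)\}$ and $\Delta=f(x_0)-\inf f$. Each result below uses one of two assumptions.

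**Assumption 2.** The gradient is uniformly continuous on $\Omega$.

**Assumption 3.** The gradient is Lipschitz continuous on $\Omega$, with constant $L$.

Assumption 2 follows from Assumption 3. It also holds whenever $\Omega$ is bounded. We use the notation

$$R=\frac1{1-\sigma},\qquad z_k=\frac{-g_k^Td_k}{\|d_k\|},\qquad w_k=\frac{\|g_k\|}{z_k}\ge1,$$

with $z_k=0$ once a run has stopped. The next lemma collects standard facts, including Zoutendijk's condition [16].

**Lemma 4.** *Every iteration satisfies $|r_k|\le R$ and $\|s_k\|/s_k^Ty_k\le R/z_k$. Under Assumption 2, $g$ is bounded on $\Omega$ and $z_k\to0$. Under Assumption 3, $\sum_kz_k^2\le LR\Delta/\omega$.*

*Proof.* By (10), $S\ge z_k\|s\|/R$. Also $r=1-z_k\|s\|/S\in[1-R,1)$. This proves the first statement and gives

$$z_k\le R\|y_k\|,\qquad\omega\sum_kz_k\|s_k\|\le\Delta.$$

Under Assumption 3 we have $\|s_k\|\ge z_k/(LR)$, which yields the bound on $\sum z_k^2$. Under Assumption 2, a subsequence with $z_k$ bounded away from zero would have $s_k\to0$. It would then have $y_k\to0$, contradicting $z_k\le R\|y_k\|$.

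Finally, choose $\ell>0$ such that $\|g(x)-g(x')\|\le1$ for $x,x'\in\Omega$ with $\|x-x'\|\le\ell$. Let $x\in\Omega$ with $\|g(x)\|>1$, and move from $x$ at unit speed along $-g(x)$. While the point is in $\Omega$ and within distance $\ell$ of $x$, the derivative of $f$ is at most $1-\|g(x)\|<0$. So the segment of length $\ell$ stays in $\Omega$, and $\ell(\|g(x)\|-1)\le\Delta$. □

Now define

$$b_k=\frac{\|y\|\|s\|}{\theta S},\qquad K_k=\Big(\theta-\frac12\Big)\delta|r|,\qquad\lambda_k=\frac{\|g_{k+1}\|}{\|g_k\|}.$$

Since $\theta S\ge\|s\|^2$ and $\theta\ge1$, Lemma 4 gives

$$b_k\le\frac{\|y_k\|}{\|s_k\|},\qquad b_k\le\frac{R\|y_k\|}{\|g_k\|}\,w_k.\tag{13}$$

**Lemma 5.** *If $g_{k+1}\ne0$, then*

$$\|g_{k+1}\|^2\le z_{k+1}\big[(4+2b_k)\|g_{k+1}\|+(R+2K_k)b_k\|y_k\|\big],\tag{14}$$

$$w_{k+1}\le4+2b_k+Rb_k\frac{\|y_k\|}{\|g_{k+1}\|}+\mu_kw_k,\tag{15}$$

*where $\mu_k\ge0$ satisfies*

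$$\mu_k\le R\sqrt{\delta_k}\max\{1,\lambda_k\},\qquad\text{and}\qquad\mu_k\le4R^2\delta_k\lambda_k\ \text{ if }\lambda_k\ge1.\tag{16}$$

*Proof.* Write $d_{k+1}=d'+d''$, where $d''$ is the last term of (9). From $|r|\le\|s\|\|g_+\|/S$ we get

$$\frac{|r|\|y\|}{2\theta}\le\frac b2\|g_+\|,\qquad\frac{|r|\|s\|}{\rho\theta}\le\|g_+\|.$$

Estimating the other terms by the Cauchy–Schwarz inequality and $|r|\le R$, we obtain

$$\frac{\|d'\|}\theta\le(2+b)\|g_+\|+\frac R2b\|y\|,\qquad\frac{\|d''\|}{\theta}=K_kb\|y\|.$$

With the second bound in (12), this proves (14).

Next, $w_{k+1}\le\|g_+\|(\|d'\|+\|d''\|)/(-g_+^Td_{k+1})$. Use the second bound in (12) for $d'$. For $d''$, use the first bound together with $\|s\|/S\le Rw_k/\|g_k\|$. This gives (15) with

$$\mu_k=\frac{R\,\delta|r|\,\|y\|^2\|g_+\|}{\|g_k\|\big(\|g_+\|^2+\delta r^2\|y\|^2\big)}.$$

The bracket in the denominator is at least $2\sqrt\delta|r|\|y\|\|g_+\|$, and also at least $\|g_+\|^2$. Since $\|y\|\le2\max\{1,\lambda_k\}\|g_k\|$, both parts of (16) follow. □

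We first treat the case in which $K_k$ is controlled.

**Theorem 6.** *Let Assumption 3 hold, and put $C(K)=4+(2+R+2K)L$.*

*(a) If $K_k\le K$ for all $k$, then*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{4C(K)^2LR\Delta}{\omega}.\tag{17}$$

*In particular, (17) holds with $K=R/2$ for the rule (11).*

*(b) Let the $m_k$ be i.i.d. with $\mathbb P(m_k=1/2)=\pi>0$. Suppose that the iterates are measurable and that $x_{k+1}$ is independent of $m_k$. Then*

$$\mathbb E\sum_{k=0}^\infty\|g_k\|^2\le\frac{4C(0)^2LR\Delta}{\omega\pi^2}.$$

*Consequently $g_k\to0$, and only $O(\varepsilon^{-2})$ indices have $\|g_k\|>\varepsilon$. In case (b), the first statement holds almost surely and the second in expectation.*

*Proof.* By (13), $b_k\le L$. Whenever $K_k\le K$, inequality (14) therefore gives

$$\|g_{k+1}\|^2\le C(K)z_{k+1}\big(\|g_{k+1}\|+\|g_k\|\big).\tag{18}$$

Also $\|g_0\|^2=z_0\|g_0\|$. Put $\Sigma_j=\sum_{k\le j}\|g_k\|^2$ and $Z=LR\Delta/\omega$.

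In case (a), summation, the Cauchy–Schwarz inequality and Lemma 4 give $\Sigma_j\le2C(K)\sqrt{Z\Sigma_j}$. This proves (17). For the rule (11), $(\theta-\frac12)\delta\le\frac12$, so $K_k\le R/2$.

In case (b), inequality (18) holds with $K=0$ on the event $\{m_k=1/2\}$, which is independent of $g_{k+1}$. Multiply (18) by the indicator of this event, sum, and take expectations:

$$\pi\,\mathbb E\Sigma_j\le2C(0)\,\mathbb E\sqrt{Z\Sigma_j}\le2C(0)\sqrt{Z\,\mathbb E\Sigma_j}.$$

As $\mathbb E\Sigma_j$ is finite by Lemma 4, the claim follows. □

Part (a) also covers the original range of $m_k$ in two situations. Exact steps give $K_k=0$. For uniformly convex functions, the setting of [11, Theorem 7], $\theta_{k+1}$ is bounded and hence so is $K_k$.

The exponent $2$ cannot be lowered in a bound independent of the dimension. Indeed, $x_k-x_0$ lies in the span of $g_0,\dots,g_{k-1}$. Carmon et al. [17] constructed functions with $L$-Lipschitz gradient and initial gap at most $\Delta$ on which every such sequence needs a constant multiple of $L\Delta\varepsilon^{-2}$ iterations.

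For general parameters, we examine runs that fail to converge.

**Lemma 7.** *Let Assumption 2 hold and suppose that $\liminf\|g_k\|>0$. Then $w_k\to\infty$, and for each $\eta>0$,*

$$w_{k+1}\le(\eta+\mu_k)w_k\quad\text{for all large }k.\tag{19}$$

*Under Assumption 3, moreover, $w_{k+1}\le2\mu_kw_k$ for all large $k$.*

*Proof.* By Lemma 4, $w_k\to\infty$ and the norms $\|g_k\|$ lie between two positive constants. So (15) gives $w_{k+1}\le C(1+b_k)+\mu_kw_k$ for some constant $C$.

To obtain (19), it suffices to show that $b_k/w_k\to0$. Suppose that this ratio stays away from zero along a subsequence. Then $b_k\to\infty$ along it, and the first bound in (13) forces $s_k\to0$. Hence $y_k\to0$, which contradicts the second bound in (13).

Under Assumption 3, $b_k\le L$, so $C(1+b_k)\le w_{k+1}/2$ for large $k$. □

**Theorem 8.** *Under Assumption 2, every run satisfies*

$$\liminf_{k\to\infty}\|g_k\|\le8R^3\Big(\limsup_{k\to\infty}\delta_k\Big)^{3/2}\limsup_{k\to\infty}\|g_k\|.\tag{20}$$

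*Proof.* We may assume that the left side is positive. Take $0<\epsilon<\liminf\|g_k\|$, $M>\limsup\|g_k\|$ and $\bar\delta>\limsup\delta_k$. Put $X=\bar\delta(M/\epsilon)^{2/3}$, and suppose that $4R^2X<1$.

For large $k$ we have $\epsilon/M\le\lambda_k\le M/\epsilon$. By (16),

$$\mu_k\lambda_k^{-1/3}\le4R^2X<1\quad\text{if }\lambda_k\ge1,\qquad\mu_k\lambda_k^{-1/3}\le R\sqrt X<\tfrac12\quad\text{if }\lambda_k\le1.$$

With $\eta$ small enough, (19) then shows that $w_k\|g_k\|^{-1/3}$ is eventually nonincreasing. This is impossible, since $w_k\to\infty$ and the gradients are bounded.

Hence $4R^2X\ge1$, that is, $\epsilon\le8R^3\bar\delta^{3/2}M$. Let $\epsilon$, $M$ and $\bar\delta$ tend to their limits. □

We now state the main result. Let $\mathcal F$ be the set of $f\in C^\infty(\mathbb R^2)$ that equal $\|x\|^2$ outside a compact set. Such functions have bounded level sets and globally Lipschitz gradients. Put

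$$\Gamma_k=(\delta_0\delta_1\cdots\delta_{k-1})^{1/k},\qquad k\ge1.$$

**Theorem 9.** *Fix any $0<\omega<\sigma<1$.*

*(a) Let a sequence $m_k\in[0,1/2)$ be given. If $\liminf\Gamma_k=0$, then (4) holds for every run on every function satisfying Assumption 3. Otherwise, (4) fails for some strong Wolfe run on some $f\in\mathcal F$.*

*(b) Let $m_k\in[0,1/2]$ be i.i.d., and set $\log0=-\infty$. If $\mathbb E\log\delta_0=-\infty$, there is an event of probability one on which (4) holds for every run on every function satisfying Assumption 2. Otherwise, for almost every realization, (4) fails for some strong Wolfe run on some $f\in\mathcal F$, which may depend on the realization.*

*Proof.* (a) Suppose that (4) fails. Then $\lambda_k$ is bounded. By Lemma 7 and (16), there are $C$ and $j$ with $w_{k+1}\le C\sqrt{\delta_k}\,w_k$ for $k\ge j$. Thus

$$1\le w_k\le w_jC^{k-j}(\delta_j\cdots\delta_{k-1})^{1/2}.$$

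Since $\delta_0,\dots,\delta_{j-1}$ are positive, $\liminf\Gamma_k\ge C^{-2}>0$.

Conversely, if $\liminf\Gamma_k>0$, then $\inf\Gamma_k>0$. Theorem 12(a) below supplies the required function and run.

(b) By the strong law of large numbers, with probability one,

$$\frac1k\sum_{j<k}\log\max\{\eta,\sqrt{\delta_j}\}\longrightarrow\mathbb E\log\max\{\eta,\sqrt{\delta_0}\}\qquad\text{for all }\eta\in\{1,\tfrac12,\tfrac13,\dots\}.$$

Fix such a realization, and suppose that a run violates (4). By (16) and (19), there is a constant $C$, independent of $\eta$, such that

$$w_{k+1}\le C\max\{\eta,\sqrt{\delta_k}\}\,w_k\quad\text{for all large }k.$$

Since $w_k\ge1$, it follows that $\mathbb E\log\max\{\eta,\sqrt{\delta_0}\}\ge-\log C$. Letting $\eta\to0$, monotone convergence gives $\mathbb E\log\delta_0>-\infty$.

Conversely, suppose that this expectation is finite. Then almost surely all $\delta_k$ are positive and $\Gamma_k\to\exp(\mathbb E\log\delta_0)>0$. Part (a) applies. □

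Logarithmic moments play a similar role for random linear recursions [18]. The criterion does not require $m_k$ to reach or converge to $1/2$. For example, it holds when $1-2m_k=e^{-1/U_k}$ with $U_k$ independent and uniform on $(0,1)$.

## 4. Counterexamples and Sharpness

As in the examples of Powell [3] and Dai [13], our iterates collapse onto a line while the gradients become normal to it. We pass from prescribed data to a function by interpolation, as in [14, 15], using disjoint cutoffs as in [19]. The steps are admissible strong Wolfe steps. We do not claim that a particular line search code would select them.

Write $x=(u,v)\in\mathbb R^2$. Fix $\Lambda\ge2$ and an integer $N\ge4$. Let $(c_k)$ be one of the periodic patterns $1,-1,1,-1,\dots$ and $1,0,-1,0,\dots$. Put

$$\bar u_k=c_k+\frac1{k+N},\qquad l_k=\frac1{8(k+N)^2},\qquad I_k=[\bar u_k-l_k,\ \bar u_k+l_k],$$

$$G_0=0,\qquad G_k=\Lambda\ \ (k\text{ odd}),\qquad G_k=1\ \ (k\ge2\text{ even}).$$

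Our runs have $x_k=(u_k,v_k)$ with $u_k\in I_k$, and $g_k=(\gamma_k,G_k)$. We write

$$s_k=h_k(1,\xi_k),\qquad q_k=-g_k^Ts_k,\qquad p_k=g_{k+1}^Ts_k,$$

$$\kappa_k=h_k(\xi_{k+1}-\xi_k),\qquad Y_k=|G_{k+1}-G_k|\in[\Lambda/2,\Lambda].$$

Then $1/2\le|h_k|\le3$, with $|h_k|\ge1$ in the first pattern. Also $|h_{k+1}/h_k|\to1$ uniformly in $k$ as $N\to\infty$. Direct substitution gives

$$q_{k+1}=-\frac{h_{k+1}}{h_k}\big(p_k+G_{k+1}\kappa_k\big).\tag{21}$$

**Lemma 10.** *(a) Let $\psi$ be affine and let $V$ be a bounded interval. Let $P_k$ be polynomials of degree at most two in $u-\bar u_k$ whose coefficients decay geometrically in $k$. Then some $f\in\mathcal F$ satisfies*

$$f(u,v)=G_k\big(v-\psi(u)\big)+P_k(u)\quad\text{on }I_k\times V,\quad\text{for all }k.$$

*(b) Let points $x_k=(\bar u_k,v_k)$ and vectors $g_k=(\gamma_k,G_k)$ satisfy $|\xi_{k+1}-\xi_k|+|q_k|=O(2^{-k})$. Then some $f\in\mathcal F$ has $f(x_k)=2^{-k}$ and $\nabla f(x_k)=g_k$ for all $k$. Moreover, $\|g_k\|/G_k$ has a positive limit.*

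*Proof.* (a) Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. The functions $\chi_k(u)=\chi((u-\bar u_k)/l_k)$ have disjoint supports. Each derivative of $\chi_kP_k$ is bounded by a power of $k+N$ times a geometrically decaying factor. Hence $H=\sum_k\chi_kP_k$ is smooth.

For $k\ge1$, the value $G_k$ depends only on $c_k$. So there is a smooth $\tilde G$ equal to $G_k$ on $[c_k,c_k+1/2]$ for all $k\ge1$. The function

$$(1-\chi_0(u))\,\tilde G(u)\,(v-\psi(u))+H(u)$$

has the required form. Join it to $\|x\|^2$ by a cutoff outside a large disc.

(b) The line through $x_k$ and $x_{k+1}$ is $v=\xi_ku+\beta_k$, where $\beta_{k+1}-\beta_k=-(\xi_{k+1}-\xi_k)\bar u_{k+1}$. Thus $(\xi_k,\beta_k)$ converges to some $(\xi,\beta)$ with error $O(2^{-k})$. Put $\psi(u)=\xi u+\beta$. Then $v_k-\psi(\bar u_k)=O(2^{-k})$ and

$$\gamma_k+G_k\xi=-q_k/h_k+G_k(\xi-\xi_k)=O(2^{-k}).$$

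Apply (a), with all $v_k$ interior to $V$, to

$$P_k(u)=2^{-k}-G_k\big(v_k-\psi(\bar u_k)\big)+(\gamma_k+G_k\xi)(u-\bar u_k).$$

Finally, $\|g_k\|/G_k\to\sqrt{1+\xi^2}$. □

**Lemma 11.** *Fix $\Lambda$. Suppose that $0<p_k\le q_k$ and $\delta_k>0$, and put*

$$e_k=\frac{(p_k+q_k)^2}{\delta_kY_k^2p_k}.$$

*As $|\xi_k|+e_k\to0$, uniformly in all other data, the first component of the direction (9) has the sign of $-h_k$, and its slope $\xi_{k+1}$ satisfies*

$$\kappa_k=(1+o(1))\,G_{k+1}e_k.$$

*Proof.* We have $S=p+q\le S^2/p\le\Lambda^2e$. Therefore $\gamma_k=-q/h-G_k\xi_k$ and $\gamma_{k+1}=p/h-G_{k+1}\xi_k$ are $o(1)$. It follows that $\|y\|^2=Y^2+o(1)$ and $\theta=\|s\|^2/S\to\infty$. Also $r=p/S\in(0,1/2]$.

By (9), $d_{k+1}/\theta=-As+E$, where $E=-g_++ry/(2\theta)=(0,-G_{k+1})+o(1)$ and

$$A=\Big(1-\frac1{2\theta}\Big)\frac{\delta r\|y\|^2}{S}+\frac{r\|y\|^2-y^Tg_+}{2\|s\|^2}+\frac r{\rho\theta}=\frac{1+o(1)}{e}.$$

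Here the last two terms of $A$ are bounded, while $1/e\to\infty$. The first component of $d_{k+1}/\theta$ is thus $-Ah+o(1)$, and

$$\xi_{k+1}-\xi_k=\frac{E_2-\xi_kE_1}{-Ah+E_1}=(1+o(1))\frac{G_{k+1}}{Ah}.\qquad\square$$

The first construction completes the proof of Theorem 9.

**Theorem 12.** *Let $m_k\in[0,1/2)$ be given and let $0<c\le1$. Consider either of two cases:*

*(a) $\Gamma_k\ge c$ for all $k$, and $T=(68/\sigma)^2c^{-2}$;*

*(b) $\delta_k\ge c$ for all $k$, and $T=(68/\sigma)^2c^{-1}$.*

*Then Algorithm 1 has a strong Wolfe run on some $f\in\mathcal F$ with*

$$\liminf\|g_k\|=T^{-3/2}\limsup\|g_k\|>0.$$

*Proof.* Use the first pattern, with $\Lambda=T^{3/2}$ and with $N$ so large that $|h_{k+1}/h_k|\le4/3$. Start from $x_0=(\bar u_0,0)$ and $g_0=(\gamma_0,0)$, where $\gamma_0>0$. Assign the function value $2^{-k}$ to $x_k$.

Given $d_k$, let $x_{k+1}$ be the point of the search ray with abscissa $\bar u_{k+1}$. Choose $\gamma_{k+1}$ so that

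$$p_k=\sigma q_k\ \ (k\text{ even}),\qquad p_k=\sigma q_k/T\ \ (k\text{ odd}).$$

Then compute $d_{k+1}$ from (9). We show that this can be continued forever.

Since $e_k\le16q_k^2/(\delta_k\Lambda^2p_k)$, we have

$$2(p_k+G_{k+1}^2e_k)\le F_kq_k,\qquad F_k=\begin{cases}\dfrac{34}{\sigma\delta_k},&k\text{ even},\\[2ex]\dfrac{34}{\sigma T}\max\Big\{1,\dfrac1{T\delta_k}\Big\},&k\text{ odd}.\end{cases}\tag{22}$$

The maximum is at most $1/\delta_k$ in case (a), and equals $1$ in case (b). In both cases,

$$F_0F_1\cdots F_{k-1}\le C_02^{-k},\qquad C_0=\frac{68}{\sigma c}.$$

Choose $\epsilon_0\in(0,1)$ so that, for $|\xi_k|+e_k\le\epsilon_0$, Lemma 11 gives the reversal of direction and $0<\kappa_k\le\frac32G_{k+1}e_k$. Take $\gamma_0$ so small that $2C_0q_0\le\epsilon_0$.

Assume inductively that

$$0<q_k\le q_0F_0\cdots F_{k-1},\qquad|\xi_{j+1}-\xi_j|\le C_0q_02^{-j-1}\quad(j<k).$$

Since $\xi_0=0$, both $|\xi_k|$ and $e_k$ are at most $C_0q_0$. Hence the next ray reverses and reaches the abscissa $\bar u_{k+2}$. By (21) and (22),

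$$0<q_{k+1}\le F_kq_k,\qquad|\xi_{k+1}-\xi_k|\le\kappa_k\le F_kq_k\le C_0q_02^{-k-1}.$$

This closes the induction.

Lemma 10(b) now provides $f$ and the stated ratio of the limits. The steps are strong Wolfe, because $0<p_k\le\sigma q_k$ and $f(x_k)-f(x_{k+1})=2^{-k-1}\ge q_k$. □

For a constant parameter $\delta_k=\delta$, case (b) gives the ratio $(\sigma/68)^3\delta^{3/2}$. Thus (20) is sharp up to a factor depending only on $\sigma$.

In Theorem 12 the function depends on the parameter sequence. For the range used in [11], one function serves for all sequences.

**Theorem 13.** *Let $0<\bar c<1/2$ and $0<\omega<\sigma<1$. There are $f\in\mathcal F$, a starting point and a rule selecting $\alpha_k$ from $(k,x_k,d_k)$ with the following property. For every sequence $m_k\in[0,\bar c]$, all steps of Algorithm 1 are strong Wolfe, and $\|g_k\|\ge1$ for all $k\ge1$.*

*Proof.* Put $a=1-2\bar c$, so that $a\le\delta_k\le1$. Set

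$$\tau=\sqrt{1-a/4},\qquad\zeta_k=\tau^{k+N},\qquad J=[1+a/4,\,2],\qquad\Lambda=\Big(\frac{4096}{\sigma a^2}\Big)^2.$$

Let $B_k=\sqrt\Lambda$ for even $k$ and $B_k=4\Lambda$ for odd $k$. Fix $\tau_1\in(\tau,1)$. Take $f$ from Lemma 10(a), with the first pattern, $\psi=0$, $V=[-2,2]$ and

$$P_0(u)=\tau_1^N+\zeta_0(u-\bar u_0),\qquad P_k(u)=\tau_1^{k+N}\big(1+(u-\bar u_k)^2\big)\quad(k\ge1).$$

Start at $x_0=(\bar u_0,\frac32\zeta_0)$, where $g_0=(\zeta_0,0)$. Below, $o(\cdot)$ refers to $N\to\infty$, uniformly in $k$ and in the parameter sequence. We prove the following for large $N$.

$(\mathrm H_k)$: We have $u_k\in I_k$ and $v_k\in\zeta_kJ$. The search ray from $x_k$ crosses the strip $I_{k+1}\times\mathbb R$. Every point $x=(u,v)$ of the crossing satisfies $v\in\zeta_{k+1}J$ and $q:=-g_k^T(x-x_k)\le B_k\zeta_k$.

The first ray is horizontal and $\tau\ge\sqrt3/2$, so $(\mathrm H_0)$ holds. Assume $(\mathrm H_k)$. Then $|\xi_k|\le2\zeta_k$.

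*Choice of the step.* Along the crossing,

$$p:=g(x)^T(x-x_k)=(u-u_k)\big(P_{k+1}'(u)+G_{k+1}\xi_k\big).$$

At the ends of $I_{k+1}$ we have $P'_{k+1}=\pm2\tau_1^{k+1+N}l_{k+1}$, and $\zeta_k=o(\tau_1^{k+1+N}l_{k+1})$. So the ratio $p/q$, which is affine in $u$, takes all values in $[0,\sigma]$.

On the part where $0<p/q\le\sigma$, consider the continuous function

$$\Phi=\frac{G_{k+1}(p+q)^2}{aY_k^2\,p}.$$

It tends to infinity as $p/q\to0$. At $p=\sigma q$,

$$\Phi\le\frac{16G_{k+1}B_k\zeta_k}{\sigma a\Lambda^2}\le\frac{a\zeta_k}4\le v_k-\zeta_k.$$

Let $x_{k+1}$ be the first point of this part at which $\Phi=v_k-\zeta_k$. This choice does not involve $m_k$. The step is strong Wolfe, because $0<p_k\le\sigma q_k$ and

$$f(x_k)-f(x_{k+1})\ge(1-\tau_1-o(1))\tau_1^{k+N}\ge q_k.$$

*The next ray.* By construction, $G_{k+1}e_k=(a/\delta_k)(v_k-\zeta_k)\le\zeta_k$. By Lemma 11, the ray reverses and

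$$\kappa_k=\frac a{\delta_k}(v_k-\zeta_k)+o(\zeta_k).$$

The equation $\Phi=v_k-\zeta_k$ also gives

$$p_k\le\frac{64G_{k+1}B_k^2}{a^2\Lambda^2}\zeta_k\le\frac{1024}{a^2}\zeta_k.$$

Let $(u,v)$ be any point of the new ray with $u\in I_{k+2}$. Then $(u-u_{k+1})/h_k=-1+o(1)$ and $u-u_k=o(1)$. By (21), its value of $q$ satisfies

$$q\le(1+o(1))\Big(G_{k+1}+\frac{1024}{a^2}\Big)\zeta_k\le2\Big(G_{k+1}+\frac{1024}{a^2}\Big)\zeta_{k+1}\le B_{k+1}\zeta_{k+1}.$$

Its height is

$$v=v_k+\xi_k(u-u_k)+\kappa_k\frac{u-u_{k+1}}{h_k}=\zeta_k+\Big(1-\frac a{\delta_k}\Big)(v_k-\zeta_k)+o(\zeta_k).$$

Since $0\le1-a/\delta_k\le1-a$, we obtain

$$\frac{1-o(1)}{1-a/4}\le\frac v{\zeta_{k+2}}\le\frac{2-a+o(1)}{1-a/4}.$$

The limits of both bounds are interior to $J$. This proves $(\mathrm H_{k+1})$.

Finally, $\|g_k\|\ge G_k\ge1$ for $k\ge1$. □

The second spectral parameter cannot be repaired through $m_k$.

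**Theorem 14.** *Consider the direction (5) with the spectral parameter (8) and arbitrary real $t_k$. There are $f\in\mathcal F$ and a run with $g_{k+1}^Ts_k=0$ for all $k$ and $\|g_k\|\ge1$ for $k\ge1$. Its steps are strong Wolfe for all $0<\omega<\sigma<1$.*

*Proof.* Use the second pattern with $\Lambda=20$. Define the data as in the proof of Theorem 12, but with $p_k=0$. Then $t_k$ drops out of (5).

As $|\xi_k|+q_k\to0$, both $\gamma_k$ and $\gamma_{k+1}$ are $o(1)$. Hence $\theta_{k+1}=1$ and

$$d_{k+1}=-g_{k+1}+\frac{G_{k+1}(G_{k+1}-G_k)+o(1)}{2q_k}\,s_k,\qquad g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2.$$

The run therefore keeps its horizontal heading at odd indices and reverses it at even indices, as the pattern requires. The slope computation of Lemma 11 gives $|\kappa_k|=(2+o(1))q_k/Y_k$.

Now $2G_{k+1}/Y_k$ is at most $40/19$ for even $k$, and equals $2/19$ for odd $k$. For large $N$ and small $|\xi_k|+q_k$, identity (21) thus yields

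$$q_{k+1}\le\tfrac94q_k\ \ (k\text{ even}),\qquad q_{k+1}\le\tfrac19q_k\ \ (k\text{ odd}),\qquad|\xi_{k+1}-\xi_k|\le q_k.$$

If $\gamma_0$ is small enough, induction gives $q_k\le\frac92q_02^{-k}\le2^{-k-1}$ and $|\xi_k|\le9q_0$ for all $k$. Lemma 10(b) provides $f$, and $f(x_k)-f(x_{k+1})\ge q_k$. □

Theorems 13 and 14 satisfy every hypothesis of [11, Theorem 11] and contradict its conclusion, for (7) and (8) respectively.

## 5. Conclusion

With the spectral parameter (7), the worst-case convergence of STCG is decided by how closely $m_k$ approaches $1/2$. For Lipschitz gradients and prescribed parameters in $[0,1/2)$, the exact condition is $\liminf\Gamma_k=0$. The original range of $m_k$ does not guarantee convergence, although it does guarantee the estimate (20). The rescaling (11) costs no additional evaluations, and for Lipschitz gradients it gives $g_k\to0$ with the optimal order of iterations.

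Our bounds count iterations rather than line search evaluations, and we have not tested (11) numerically. We also leave open whether one fixed function can defeat, with positive probability, a distribution that has a finite logarithmic moment but is not bounded away from $1/2$.
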